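\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{hypothesis}{Hypothesis H}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\fin}{\mathrm{in}}
\newcommand{\fout}{\mathrm{out}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Non-Negativity in Exemplar Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many exemplars an efficient algorithm must select from $n$ data points to represent them, in Frobenius norm, about as well as the best $k$ exemplars do. With coefficients of arbitrary sign, $O(k)$ are known to suffice. We show that with convex coefficients the critical number is $\sqrt n$, up to powers of $k$ and arbitrarily small powers of $n$. For every data set and every $m\ge k$, a randomized rounding of the group lasso relaxation returns at most $m$ exemplars whose error is within a factor $1+k^{O(1)}\sqrt n/m$ of the best $k$. Conversely, assume that Clique has no randomized fixed-parameter algorithm, as the randomized Exponential Time Hypothesis implies. Then for fixed $\mu,\epsilon>0$ with $\mu+\epsilon<1/2$, no polynomial-time algorithm attains the factor $n^{1/2-\mu-\epsilon}$ with $n^\mu$ exemplars, even when $k\le n^\epsilon$. If the coefficients are non-negative but need not sum to one, and the points may have arbitrary lengths, the same assumption rules out the factor $2^n$ with $n^{1-\epsilon}$ exemplars.
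\end{abstract}

\section{Introduction}
\subsection{Overview}
Exemplar selection summarizes a data set by a few of its own points, chosen so that every other point is close to a combination of them. Cheng, Askari, Ramchandran and El Ghaoui \cite{cheng} pose it as a boolean least squares problem, relax it to a group lasso, and select exemplars with an early-stopped Frank-Wolfe method. Their formulation has two optional ingredients. The coefficients may be required to be non-negative, which makes them interpretable. They may also be pushed to sum to one, a device from \cite{elhamifar} that gives translation invariance and is adopted in \cite{cheng} mainly on empirical grounds. Imposing both gives convex combinations. This is the model behind the first experiment of \cite{cheng} and behind separable non-negative matrix factorization (NMF).

The basic question about any such method is how its exemplars compare with the best ones. Without the sign constraint there is a good answer: in polynomial time, one can find $O(k/\delta)$ exemplars that come within a factor $1+\delta$ of the best $k$, on every data set \cite{gs}. With the sign constraint, the guarantees we know of either assume small noise and well-separated exemplars, or carry an error that scales with the diameter of the data, or use a number of exemplars that grows with the dimension.

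We show that, under a standard complexity assumption, the unconstrained theory has no non-negative counterpart, and we determine the power of $n$ that has to be paid. The answer depends on translation invariance. With it, about $\sqrt n$ exemplars are needed. Without it, about $n$ are.

\subsection{Paper contribution}
All errors below are Frobenius norms, and all ratios are relative to the best $k$ exemplars. In this work, we
\begin{enumerate}
\item Round the $\infty$-norm group lasso relaxation to $m\ge k$ exemplars with ratio $1+k^{O(1)}\sqrt n/m$ for convex coefficients, with no assumption on the data (Theorem \ref{thm:upper}).
\item Prove that the exponent $1/2-\mu$ that this gives for $m=n^\mu$ is optimal for every $\mu\in(0,1/2)$, unless Clique has a randomized fixed-parameter algorithm (Theorem \ref{thm:lower}a).
\item Prove under the same assumption that, without the sum-to-one constraint and for unnormalized data, even $n^{1-\epsilon}$ exemplars cannot guarantee the ratio $2^n$ (Theorem \ref{thm:lower}b).
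\item Prove that with $O(k)$ exemplars the ratio $n^{1/2-\epsilon}$ is NP-hard (Theorem \ref{thm:np}).
\end{enumerate}
The main tool for items 2 and 3 is a gap amplification by flows in a random layered network. It turns the slowly growing gap known for parameterized Dominating Set into a nearly linear gap for sparse non-negative regression.

\section{Related Literature}
Group lasso models in which the data serve as their own dictionary were proposed by \cite{elhamifar} and, with non-negative coefficients and the $\infty$-norm, by \cite{esser}. The boolean problems we consider also appear as the non-negative CX decomposition \cite{hmt} and as archetypoid analysis \cite{vinue}. Frank-Wolfe methods for the relaxations are developed in \cite{cheng,nguyen}. The analysis in \cite{cheng} concerns convergence of the iterates, and that in \cite{nguyen} concerns identification of planted exemplars at low noise.

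With coefficients of arbitrary sign, the problem is column subset selection. Volume sampling finds $k$ columns whose squared error is at most $k+1$ times that of the best rank-$k$ matrix \cite{drvw}. With $m\ge k$ columns the factor is $(m+1)/(m+1-k)$ \cite{gs}. Neither bound depends on $n$.

Separable NMF is solvable in polynomial time without noise \cite{agkm}. The robust algorithms of \cite{agkm,bittorf,gl,mizutani} require the noise in \emph{every} column to be small compared with a conditioning parameter of the true exemplars. A small Frobenius error does not imply this, because a few columns may carry all of it. Our hard instances are of this kind.

In computational geometry the error is usually the largest distance of a point to the hull. If $k$ points achieve distance $\epsilon$ for data in the unit ball, one can find $O(k/\epsilon^{2/3})$ points that achieve $O(\epsilon^{1/3})$ \cite{bhr}. A conic version and a $d$-SUM hardness result are given in \cite{vanbuskirk}. In dimension $d$ one can also achieve $\epsilon$ with $O(dk\log k)$ points, by sampling from a fractional hitting set \cite{clarkson,bhr}. Our rounding uses this sampling idea. We remove the dependence on $d$ by bounding a low-rank part and a residual part separately. For small $m$ we add a determinant-maximizing step, which was suggested by the relation between rooted forests and hitting times in \cite{avena}.

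Our lower bounds pass through sparse solutions of linear systems. The classical inapproximability factors there are of the form $2^{\log^{1-\epsilon}q}$ for $q$ variables \cite{abss,ak,fkt}. We need $q^{1-\epsilon}$, and we need it to survive approximate solutions. We start from the inapproximability of parameterized Dominating Set \cite{klm,lin}. Amplifying gaps with random or expanding graphs is an old idea \cite{bs,umans}, and our soundness argument is close in spirit to the analysis of adversarial random walks in \cite{dmoz}.

We know of no earlier relative-error guarantee on arbitrary data, and no earlier polynomial-factor hardness, for the Frobenius problems studied here.

\section{Problem Formulation}
\subsection{Notation}
The data matrix $A\in\mathbb{Q}^{d\times n}$ has columns $a_1,\dots,a_n$. For $S\subseteq[n]$, $A_S$ denotes the columns indexed by $S$. We write $X^{(j)}$ for the $j$th row of $X$ and $x_i$ for its $i$th column. The Euclidean norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|z\|_0$ counts the non-zero entries of $z$. The vector of ones is $\one$. The benchmark uses $k$ exemplars and the algorithm may use $m$. Running times are measured in the bit length of the input.

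\subsection{Objective}
\subsubsection{Boolean Selection Problem}
The convex and conic errors of a set $S$ are
\[
\err^{c}(S)=\Big(\sum_{i=1}^n\dist(a_i,\conv A_S)^2\Big)^{1/2},\qquad
\err^{+}(S)=\Big(\sum_{i=1}^n\dist(a_i,\cone A_S)^2\Big)^{1/2}.
\]
Thus $\err^+(S)$ is the minimum of $\|A-A_SX\|_F$ over $X\ge0$, and $\err^c(S)$ is the minimum when also $\one^\top X=\one^\top$. In particular $\err^+(S)\le\err^c(S)$. We denote the minima over $|S|\le k$ by $\OPT^c_k$ and $\OPT^+_k$. Unlike \cite{cheng}, we fix the number of exemplars and use no ridge term.

\subsubsection{Convex Relaxation}
A non-negative matrix with unit column sums has entries at most $1$. If it has at most $k$ non-zero rows, it is therefore feasible for
\begin{equation}\label{eq:relax}
\min_X\ \|AX-A\|_F^2\quad\text{s.t.}\quad \sum_{j=1}^n\|X^{(j)}\|_\infty\le k,\qquad X\ge0,\qquad \one^\top X=\one^\top .
\end{equation}
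So the value of \eqref{eq:relax} is at most $(\OPT_k^c)^2$. This is the training problem of \cite{cheng} with the $\infty$-norm, radius $k$, and both optional ingredients imposed as constraints. It is a convex quadratic program and can be solved exactly in polynomial time \cite{ktk}.

\section{Contributions}
We first describe the rounding procedure, Algorithm \ref{alg}, and state its guarantee. We then state the lower bounds. All proofs are in the appendices.

\subsection{Algorithm Description}
\subsubsection{Preprocessing}
We solve \eqref{eq:relax} and put $\varepsilon_i=\|a_i-Ax_i\|$ and $\rho=\|A-AX\|_F$. We rescale the row norms $\|X^{(j)}\|_\infty$ to a vector $y$ with sum $k$, so that $X_{ji}\le y_j$ for all $i,j$.

If $\rho=0$, every vertex of $\conv A$ is represented by its own copies, which then have total $y$-weight at least $1$. There are thus at most $k$ vertices, and we return them.

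Otherwise we compute a matrix $\hat A$ of rank at most $k$ whose error $\tau=\|A-\hat A\|_F$ is at most twice the smallest possible. Note that $\rho\le\OPT^c_k$ and $\tau\le2\,\OPT^c_k$.

\subsubsection{Sampling}
For a parameter $s$, we keep the $s$ points with the largest $y_j$, the $s$ points with the largest $\varepsilon_j$, and the $s$ points with the largest $\|a_j-\hat a_j\|$. (If $s\ge n$ we keep all points.) Call their union $T_0$. Adding $s$ independent samples from the distribution $y/k$ gives a set $T$ of at most $4s$ points.

\subsubsection{Pruning}\label{sec:prune}
The analysis of the sampling step needs $s\ge C_0k^3$, where $C_0$ is an absolute integer constant. If $m$ is too small for this, we reduce $T$ to $k$ points as follows.

For $l\in[n]$, let $(w_{lj})_{j\in T}$ be convex weights for the point of $\conv A_T$ nearest to $a_l$. Choose a rational $\theta\in(0,1/2]$ of polynomial bit length with $\theta\diam(A)\le\rho$. Define a Markov chain on $T$ by
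\begin{equation}\label{eq:Q}
Q_{ij}=(1-\theta)\sum_{l=1}^nX_{li}w_{lj}+\frac{\theta}{|T|}.
\end{equation}
For $S\subseteq T$, let $\Phi(S)$ be the principal minor of $I-Q$ on $T\setminus S$, with $\Phi(T)=1$. Starting from any $k$-subset $S$, we exchange one element at a time for as long as some exchange more than doubles $\Phi(S)$.

\begin{algorithm}[t]
\caption{Rounding the group lasso}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $A$ and integers $1\le k\le m\le n$
\STATE solve \eqref{eq:relax}; if $\rho=0$, \textbf{return} one index for each vertex of $\conv A$
\STATE compute $y$, $\varepsilon$ and $\hat A$, and set $s=\max(\lfloor m/4\rfloor,\,C_0k^3)$
\STATE $T_0=$ union of the top $s$ indices by $y_j$, by $\varepsilon_j$ and by $\|a_j-\hat a_j\|$
\STATE draw $j_1,\dots,j_s$ independently from $y/k$, and set $T=T_0\cup\{j_1,\dots,j_s\}$
\STATE if $m\ge4C_0k^3$ or $|T|\le k$, \textbf{return} $T$
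\STATE \textbf{return} the $k$-subset of $T$ found in Section \ref{sec:prune}
\end{algorithmic}
\end{algorithm}

\subsection{Approximation Ratio}
\begin{theorem}\label{thm:upper}
There are absolute constants $C_0,C$ such that, for every $A$ and $1\le k\le m\le n$, Algorithm \ref{alg} runs in polynomial time and returns a set $S$ with $|S|\le m$. With probability at least $3/4$,
\[
\err^c(S)\le
\begin{cases}
\big(1+Ck^{3/2}\sqrt n/m\big)\,\OPT^c_k&\text{if } m\ge4C_0k^3,\\[3pt]
Ck^4\sqrt n\ \OPT^c_k&\text{otherwise.}
\end{cases}
\]
In both cases the ratio is $1+O(k^7\sqrt n/m)$.
\end{theorem}

The proof is in Appendix \ref{app:upper}. In particular, $O(k^3+k^{3/2}\sqrt n/\delta)$ exemplars give the ratio $1+\delta$, whatever the dimension, diameter or conditioning of the data.

\paragraph{Remark 1} For $m\ge4C_0k^3$ the proof bounds the error of each point:
\begin{equation}\label{eq:pointwise}
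\dist(a_i,\conv A_S)\le\varepsilon_i+O\big(k^{3/2}\max(\rho,\tau)/m\big)\qquad\text{for all } i.
\end{equation}
It uses only that $X$ is feasible, so \eqref{eq:pointwise} also applies to an approximate solution of \eqref{eq:relax}. The loss decays like $1/m$, although sampling usually gives $1/\sqrt m$. The second factor $1/\sqrt m$ comes from self-representation, which lets us keep the badly fitted points as exemplars.

\paragraph{Remark 2} In \cite{cheng}, translation invariance is a penalty $\eta^2\|X^\top\one-\one\|^2$ added to the squared error. Let $\err_\eta(S)^2$ be the minimum of this penalized objective over $X\ge0$, and let $R=\max_i\|a_i\|$. For $\eta>0$,
\[
\err^+(S)\le\err_\eta(S)\le\err^c(S)\le\sqrt{1+R^2/\eta^2}\ \err_\eta(S).
\]
For the last inequality, note that any $x\ge0$ is at $\ell_1$ distance $|1-\one^\top x|$ from a probability vector, and apply Cauchy--Schwarz. Hence Theorem \ref{thm:upper} holds for $\err_\eta$ with this extra factor. Theorems \ref{thm:lower}a and \ref{thm:np} below hold for $\err_\eta$ for every $\eta$.

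\subsection{Computational Complexity}
Our main lower bound uses the randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$. It follows from the randomized Exponential Time Hypothesis \cite{chkx}.

\begin{hypothesis}
There is no computable function $f$ and bounded-error randomized algorithm that decides in time $f(\kappa)N^{O(1)}$ whether an $N$-vertex graph has a clique of size $\kappa$.
\end{hypothesis}

\begin{theorem}\label{thm:lower}
Assume Hypothesis H and fix $\epsilon\in(0,1/2)$. No randomized polynomial-time algorithm achieves either of the following with probability at least $1/2$ on all inputs with $A\ge0$ and $k\le n^\epsilon$.
\begin{enumerate}
\item[(a)] For a fixed $\mu\in(0,1/2-\epsilon)$, return $S$ with $|S|\le n^\mu$ and $\err^+(S)\le n^{1/2-\mu-\epsilon}\,\OPT^c_k$.
\item[(b)] Return $S$ with $|S|\le n^{1-\epsilon}$ and $\err^+(S)\le2^n\,\OPT^+_k$.
\end{enumerate}
\end{theorem}

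\begin{theorem}\label{thm:np}
Fix $c\ge1$ and $\epsilon\in(0,1/2)$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm returns, on all inputs with $A\ge0$ and $k\le n^\epsilon$, a set $S$ with $|S|\le ck$ and $\err^+(S)\le n^{1/2-\epsilon}\,\OPT^c_k$.
\end{theorem}

Both proofs are in Appendix \ref{app:lower}. Theorems \ref{thm:lower}a and \ref{thm:np} allow the algorithm conic coefficients and restrict the benchmark to convex ones, so they apply to both problems.

For $k\le n^\epsilon$ and $m=n^\mu$ with $3\epsilon<\mu<1/2-\epsilon$, the convex problem admits the ratio $O(n^{1/2-\mu+3\epsilon/2})$ and, under Hypothesis H, does not admit $n^{1/2-\mu-\epsilon}$. As $\epsilon$ is arbitrary, the exponent $1/2-\mu$ is exact. Table \ref{tbl} summarizes the consequences for a constant ratio.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
\textsc{Coefficients}&\textsc{Sufficient}&\textsc{Insufficient under Hypothesis H}\\
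\midrule
arbitrary sign&$O(k)$ \cite{gs}&\\
non-negative, sum one&$O(k^3+k^{3/2}\sqrt n)$&$n^{1/2-\epsilon}$\\
non-negative&$n$&$n^{1-\epsilon}$\\
\bottomrule
\end{tabular}
\caption{Number of exemplars with which a polynomial-time algorithm can come within a constant factor of the best $k$. The lower bounds hold for every fixed $\epsilon>0$, with $k\le n^\epsilon$.}\label{tbl}
\end{table}

\paragraph{Remark 3} The rate in \eqref{eq:pointwise} is optimal up to logarithmic factors and powers of $k$, with no complexity assumption. For large $n$ and every $m\le n/8$, there are data with $k=O(\log n)$ on which \emph{every} set of $m$ exemplars has error $\Omega\big(\max(\rho,\tau)\sqrt n/(m\log n)\big)$. See Appendix \ref{app:gap}.

\paragraph{Remark 4} Under Hypothesis H, the sparsest non-negative solution of a linear system in $q$ variables cannot be approximated within $q^{1-\epsilon}$ in polynomial time. Indeed, take $L\ge7/\epsilon$ in Lemma \ref{lem:flow}. Such an approximation would have at most $N^3q^{1-\epsilon}\le N^{L-2}$ non-zero entries, and would yield a dominating set that Lemma \ref{lem:known}(i) forbids.

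\paragraph{Remark 5} Theorem \ref{thm:lower}b uses points of very different lengths. In a cone, a short point is as useful an exemplar as a long one, but it costs almost nothing to leave unrepresented. The sum-to-one constraint removes this possibility.

\section{Conclusion}
Non-negativity changes the complexity of exemplar selection. Under Hypothesis H, and up to powers of $k$ and arbitrarily small powers of $n$, the number of exemplars needed for a constant ratio in polynomial time rises from $k$ to $\sqrt n$ with convex coefficients and to $n$ with conic ones. In the convex case, rounding the group lasso attains the optimal exponent along the whole trade-off between size and error. We have not determined the best dependence on $k$, nor whether Theorem \ref{thm:lower} follows from $\mathrm{NP}\not\subseteq\mathrm{BPP}$ alone.

\clearpage
\appendix
\begin{center}{\LARGE\bfseries Supplementary material}\end{center}

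\section{Approximation Ratio Proof}\label{app:upper}
\subsection{Prerequisites}
The case $\rho=0$ was settled in the preprocessing step, so assume $\rho>0$. Put
\[
\Gamma=\max(\rho,\tau),\qquad \Delta=\Gamma/\sqrt s,\qquad \nu_j=a_j-\hat a_j,\qquad J=[n]\setminus T_0 .
\]
By the choice of $T_0$,
\begin{equation}\label{eq:light}
y_j\le k/s,\qquad \varepsilon_j\le\Delta,\qquad \|\nu_j\|\le\Delta\qquad\text{for all } j\in J.
\end{equation}

We use three standard facts, in which $\sigma_1,\dots,\sigma_s$ are independent uniform signs. For the first two see \cite[Chapter 26]{ssbd}, and for the third see \cite[Section 3]{bbl}.
\begin{itemize}
\item \emph{Symmetrization.} For i.i.d.\ $j_1,\dots,j_s$ and a bounded class of functions $g$, we have $\E\sup_g\sum_r(\E g-g(j_r))\le2\,\E\sup_g\sum_r\sigma_rg(j_r)$.
\item \emph{Contraction.} If $\varphi$ is $1$-Lipschitz and $V\subset\R^s$ is bounded, then $\E\sup_{v\in V}\sum_r\sigma_r\varphi(v_r)\le\E\sup_{v\in V}\sum_r\sigma_rv_r$.
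\item \emph{VC bound.} For a class of sets $H$ of VC dimension at most $v$ and at most $s$ fixed points $j_r$, we have $\E\sup_H\sum_r\sigma_r1[j_r\in H]\le c_0\sqrt{vs}$, with $c_0$ an absolute constant.
\end{itemize}

Let $\varphi(x)=\min(\max(x,0),\Delta)$. For $\|u\|\le1$ and $h\in\R$, define
\[
g_{u,h}(j)=1[j\in J]\,\varphi(\langle u,a_j\rangle-h),\qquad
Z=\sup_{u,h}\Big(\sum_{j=1}^ny_jg_{u,h}(j)-\frac ks\sum_{r=1}^sg_{u,h}(j_r)\Big).
\]
Taking $h$ large shows that $Z\ge0$.

\begin{lemma}\label{lem:rad}
$\E Z\le C_1k^{3/2}\Gamma/s$ for an absolute constant $C_1$.
\end{lemma}
\begin{proof}
Let $I=\{r:j_r\in J\}$. By symmetrization,
\[
\E Z\le\frac{2k}{s}\,\E\sup_{u,h}\sum_{r\in I}\sigma_r\varphi(\langle u,a_{j_r}\rangle-h).
\]
Let $\psi(x)=\min(\max(x,-\Delta),2\Delta)$. Whenever $|x'|\le\Delta$ we have $\varphi(x+x')=\varphi(\psi(x)+x')$. By \eqref{eq:light}, this applies with $x=\langle u,\hat a_j\rangle-h$ and $x'=\langle u,\nu_j\rangle$ for $j\in J$. By contraction, the last expectation is therefore at most
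\[
\E\sup_{u,h}\sum_{r\in I}\sigma_r\psi(\langle u,\hat a_{j_r}\rangle-h)+\E\Big\|\sum_{r\in I}\sigma_r\nu_{j_r}\Big\|.
\]
For the first term, write $\psi(x)=-\Delta+\int_{-\Delta}^{2\Delta}1[x>t]\,dt$. The constant contributes zero in expectation. The points $\hat a_j$ lie in a subspace of dimension at most $k$, where halfspaces have VC dimension at most $k+1$. So the first term is at most $3\Delta c_0\sqrt{(k+1)s}=3c_0\sqrt{k+1}\,\Gamma$.

By Jensen's inequality and \eqref{eq:light}, the second term is at most $\big(s\sum_{j\in J}(y_j/k)\|\nu_j\|^2\big)^{1/2}\le\tau\le\Gamma$.
\end{proof}

The next lemma removes the truncation in $\varphi$. This is where we use that the data represent themselves.

\begin{lemma}\label{lem:hull}
If $Z\le\Delta/2$, then for every $i\in[n]$,
\[
\dist(a_i,\conv A_T)\le2\Delta\qquad\text{and}\qquad\dist(Ax_i,\conv A_T)\le2Z .
\]
\end{lemma}
\begin{proof}
Fix $\|u\|\le1$. Let $h=\max_{j\in T}\langle u,a_j\rangle$ and $f_j=\langle u,a_j\rangle-h$. Then $\varphi(f_j)=0$ on $T_0$ and on all sampled indices. Hence, for every $i$,
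\begin{equation}\label{eq:hinge}
\sum_jX_{ji}\varphi(f_j)\le\sum_jy_j\varphi(f_j)\le Z .
\end{equation}
Let $F=\max_jf_j$ be attained at $i^*$. We claim that $F\le2\Delta$, and may assume $F>\Delta$. Then $i^*\notin T$, so $\varepsilon_{i^*}\le\Delta$. Also $f_j\le(F/\Delta)\varphi(f_j)$ for all $j$. Since $x_{i^*}$ is a probability vector,
\[
F-\Delta\le\langle u,Ax_{i^*}\rangle-h=\sum_jX_{ji^*}f_j\le\frac F\Delta Z\le\frac F2 .
\]
This proves the claim.

It follows that $f_j\le2\varphi(f_j)$ for all $j$, and \eqref{eq:hinge} gives $\langle u,Ax_i\rangle-h\le2Z$ for all $i$. Both conclusions now follow from the identity
\[
\dist(x,\conv A_T)=\max_{\|u\|\le1}\Big(\langle u,x\rangle-\max_{j\in T}\langle u,a_j\rangle\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:prune}
The pruning step takes polynomial time. From every state, the chain $Q$ reaches the resulting set $S$ in at most $4(k+1)|T|$ expected steps.
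\end{lemma}
\begin{proof}
All entries of $Q$ are positive. So for non-empty $S$, the submatrix of $Q$ on $T\setminus S$ has spectral radius below $1$, and $\Phi(S)>0$. These minors are rationals of polynomial bit length, so $\Phi$ can double only polynomially often.

The inverse of $I-Q$ restricted to $T\setminus S$ counts expected visits before reaching $S$. By Cramer's rule, the expected number of visits to $j\notin S$, starting at $j$, is
\begin{equation}\label{eq:green}
V_S(j)=\Phi(S\cup\{j\})/\Phi(S).
\end{equation}

Now let $S$ be the output, fix $j\in T\setminus S$, and put $U=S\cup\{j\}$. By \eqref{eq:Q}, $Q_{il}\le y'_l:=\sum_{l'}y_{l'}w_{l'l}+\theta/|T|$, and $\sum_{l\in T}y'_l\le k+1/2$. For $v\in U$, let $h_v(l)$ be the probability that the chain started at $l$ first meets $U$ at $v$, counting time zero. Then $\sum_{v\in U}h_v(l)=1$.

Starting at $v$, the chain returns to $v$ before meeting $U\setminus\{v\}$ with probability $p_v=\sum_lQ_{vl}h_v(l)$. We have
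\[
\sum_{v\in U}p_v\le\sum_ly'_l\sum_{v\in U}h_v(l)\le k+\tfrac12 .
\]
As $|U|=k+1$, some $v$ has $V_{U\setminus\{v\}}(v)=1/(1-p_v)\le2(k+1)$. The stopping rule gives $\Phi(U\setminus\{v\})\le2\Phi(S)$. By \eqref{eq:green}, $V_S(j)\le2V_{U\setminus\{v\}}(v)\le4(k+1)$.

From any starting state, the expected number of visits to $j$ before reaching $S$ is at most $V_S(j)$. Summing over $j$ finishes the proof.
\end{proof}

\subsection{Main Proof}
Choose $C_0\ge64C_1^2$. By Lemma \ref{lem:rad} and Markov's inequality, with probability at least $3/4$,
\[
Z\le4C_1k^{3/2}\Gamma/s\le\Delta/2,
\]
where the second inequality uses $s\ge C_0k^3$. Assume that this event occurs.

Suppose $m\ge4C_0k^3$. Then $s=\lfloor m/4\rfloor$ and $|T|\le m$. Lemma \ref{lem:hull} gives $\dist(a_i,\conv A_T)\le\varepsilon_i+2Z$, which is \eqref{eq:pointwise}. Since $\rho\le\OPT^c_k$ and $\Gamma\le2\,\OPT^c_k$,
\[
\err^c(T)\le\rho+2Z\sqrt n\le\big(1+16C_1k^{3/2}\sqrt n/s\big)\OPT^c_k .
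\]

Suppose instead $m<4C_0k^3$, so that $|T|\le4C_0k^3$. By Lemma \ref{lem:hull}, every data point is within $2\Delta\le2\Gamma$ of $\conv A_T$. This suffices if $|T|\le k$. Otherwise, \eqref{eq:Q} gives for each $i\in T$
\[
\Big\|a_i-\sum_{j\in T}Q_{ij}a_j\Big\|\le\varepsilon_i+2\Delta+\theta\diam(A)\le4\Gamma .
\]
Run the chain $\xi_0=i,\xi_1,\dots$ until the first time $t^*$ at which it is in $S$. Telescoping,
\[
a_i-\E a_{\xi_{t^*}}=\E\sum_{t<t^*}\Big(a_{\xi_t}-\sum_jQ_{\xi_tj}a_j\Big).
\]
The point $\E a_{\xi_{t^*}}$ lies in $\conv A_S$. By Lemma \ref{lem:prune}, the right side has norm at most $16(k+1)|T|\Gamma$. By convexity, every point of $\conv A_T$ is within this distance of $\conv A_S$. So every data point is within $O(k^4\Gamma)$ of $\conv A_S$, and $\err^c(S)=O(k^4\sqrt n)\,\OPT^c_k$. This proves Theorem \ref{thm:upper}. \qed

\section{Hardness Proofs}\label{app:lower}
\subsection{Prerequisites}
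We rely on two published results.

\begin{lemma}\label{lem:known}
\begin{enumerate}
\item[(i)] \textup{\cite{klm}; see also \cite{lin}.} For every computable function $G$, the following task is $\mathrm W[1]$-hard with parameter $\kappa$: given a graph that has a dominating set of size $\kappa$, find one of size at most $G(\kappa)$. In particular, under Hypothesis H it has no randomized polynomial-time algorithm.
\item[(ii)] \textup{\cite{bglr}, as stated in \cite{abss}.} For every constant $c'>1$, given a set system and an integer $K$, it is NP-hard to distinguish the case that $K$ of the sets partition the ground set from the case that every cover uses at least $c'K$ sets.
\end{enumerate}
\end{lemma}

A map $h:[M]\times[N]\to[M]$ defines a bipartite multigraph on two copies of $[M]$, in which the arc $(x,a)$ has tail $x$ and head $h(x,a)$. Call $h$ \emph{good} if, in every set of at most $M/N^2$ arcs, each arc can be assigned to its tail or its head so that no vertex receives more than $4$ arcs.

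\begin{lemma}\label{lem:good}
For $N\ge7$, a uniformly random $h$ is good with probability at least $9/10$.
\end{lemma}
\begin{proof}
A fixed set of $w$ vertices spans at least $4w$ arcs with probability at most $\binom{Nw}{4w}(w/M)^{4w}$. For $1\le w\le M/N^2$, a union bound over these sets gives at most
\[
\Big(\frac{2eM}{w}\Big)^w\Big(\frac{eNw}{4M}\Big)^{4w}\le\Big(2N^4\frac{w^3}{M^3}\Big)^w\le\Big(\frac2{N^2}\Big)^w .
\]
The sum over $w$ is below $1/10$. Outside this event, every set $F$ of at most $M/N^2$ arcs touches at least $|F|/4$ vertices. Hall's theorem, with four copies of each vertex, gives the assignment.
\end{proof}

The next lemma is the gap amplification. We route one unit of flow through a layered network, and require the labels of the arcs used at each node to form a dominating set. A small dominating set keeps the flow on few nodes. Any other flow branches quickly, and a good map prevents the branches from merging.

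\begin{lemma}\label{lem:flow}
Fix an integer $L\ge3$. Take a graph on $[N]$ and an integer $\kappa\ge2$ with $N>G:=4(2\kappa)^{L+2}$. Put $M=N^L$ and let $h:[M]\times[N]\to[M]$. In time $N^{O(L)}$ one can construct $B\in\mathbb Z^{p\times q}$ and a standard basis vector $b\in\R^p$ with the following properties.
\begin{enumerate}
\item[(i)] $p\le q\le N^{L+2}$, all entries of $B$ are at least $-1$, and $\|B\|_F\le N^2\sqrt q$.
\item[(ii)] If the graph has a dominating set of size $\kappa$, then $Bz=b$ for some $z\ge0$ with $\|z\|_0\le N^3$ and $\|z\|_1\le N^3$.
\item[(iii)] If $h$ is good, then from any $z\ge0$ with $\|z\|_0\le N^{L-2}$ and $\|Bz-b\|_1\le N^{-2}$ one can compute, in polynomial time, a dominating set of size $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t$ be the least integer with $(2\kappa)^t\ge N$. Then $(2\kappa)^t<2\kappa N$ and $t\le N/2$.

The network has nodes $(l,x)$ for $l\in[t+1]$ and $x\in[M]$. For $l\le t$ and each label $a\in[N]$, an arc leads from $(l,x)$ to $(l+1,h(x,a))$. Every node $v$ in the first $t$ layers has flow variables $f(v,a)$, $a\in[N]$, and slack variables $g(v,e)$, $e\in[N]$. These form the vector $z$.

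Put $\fout(v)=\sum_af(v,a)$. Let $\fin(v)$ be the total flow on the arcs into $v$, except that in the first layer $\fin(1,1)=1$ and $\fin(1,x)=0$ for $x\ne1$. Write $\mathcal N[e]$ for the closed neighborhood of $e$ in the graph. The system $Bz=b$ consists of the following equations, for each $v$ in the first $t$ layers:
\begin{align}
\fout(v)-\fin(v)&=0,\label{eq:cons}\\
\kappa\sum_{a\in\mathcal N[e]}f(v,a)-\fout(v)-g(v,e)&=0\qquad(e\in[N]).\label{eq:dom}
\end{align}
The only constant term is $\fin(1,1)=1$, which gives $b$.

\emph{(i)} We have $p=(N+1)Mt$ and $q=2NMt\le N^{L+2}$. All entries lie in $\{-1,0,1,\kappa-1\}$, and each column has squared norm at most $2+N\kappa^2\le N^4$.

\emph{(ii)} At every node, split the incoming flow equally among the $\kappa$ labels of the dominating set. The slacks determined by \eqref{eq:dom} then lie in $[0,(\kappa-1)\fout(v)]$. At most $\kappa^{l-1}$ nodes of layer $l$ carry flow, so $\|z\|_0\le2N\kappa^t\le N(2\kappa)^t\le N^3$. Each layer carries one unit of flow, so $\|z\|_1\le tN\kappa\le N^3$.

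\emph{(iii)} For each node $v$ in the first $t$ layers, let $D_v$ consist of $G$ labels $a$ with the largest values $f(v,a)$. We show that some $D_v$ is a dominating set. Suppose that none is.

Between any two consecutive layers, at most $N^{L-2}=M/N^2$ arcs have positive flow. Assign them to their endpoints as in the definition of a good map. Call an arc $(v,a)$ \emph{light} if it has positive flow, $a\notin D_v$, and it is assigned to its head. Every arc $(v,a)$ with $a\notin D_v$ carries at most $\fout(v)/G$, and every node is entered by at most $4$ light arcs.

Let $\omega(v)$ be the sum of the absolute residuals of the $N+1$ equations at $v$, and put $c(v)=\max(\fin(v),\fout(v))$. Choose $e$ with $\mathcal N[e]\cap D_v=\emptyset$, and let $\omega_e$ be the absolute residual of its equation \eqref{eq:dom}. Since $g(v,e)\ge0$, the arcs with labels outside $D_v$ carry at least $\fout(v)/\kappa-\omega_e$. At most $4$ of them are assigned to $v$, and these carry at most $4\fout(v)/G\le\fout(v)/(2\kappa)$. Accounting also for the residual of \eqref{eq:cons}, we get
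\begin{equation}\label{eq:lightflow}
\sum_{a:\,(v,a)\text{ light}}f(v,a)\ \ge\ \frac{\fout(v)}{2\kappa}-\omega_e\ \ge\ \frac{c(v)}{2\kappa}-\omega(v).
\end{equation}

We now follow the part of the flow that uses only light arcs. Put $\pi(v)=\fin(v)$ in the first layer, and in later layers
\[
\pi(v')=\sum_{\text{light }(v,a)\text{ entering }v'}\frac{\pi(v)}{c(v)}\,f(v,a).
\]
By induction $0\le\pi(v)\le\fin(v)$, so each ratio $\pi(v)/c(v)$ is at most $1$. A node with $c(v)=0$ has $\pi(v)=0$ and no outgoing light arcs.

Let $\Pi_l$ be the sum of $\pi$ over layer $l$. By \eqref{eq:lightflow}, $\Pi_{l+1}\ge\Pi_l/(2\kappa)-\sum_{v\text{ in layer }l}\omega(v)$. As $\Pi_1=1$,
\[
\Pi_{t+1}\ge(2\kappa)^{-t}-\|Bz-b\|_1 .
\]
On the other hand, each $\pi(v')$ is a sum of at most $4$ terms, each at most $\pi(v)/G$ for a node $v$ of the previous layer. So $\pi\le(4/G)^t$ on the last layer. Since $M\le(2\kappa)^{Lt}$,
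\[
\Pi_{t+1}\le M(2\kappa)^{-(L+2)t}\le(2\kappa)^{-2t}\le\tfrac12(2\kappa)^{-t}.
\]
Together these give $\|Bz-b\|_1\ge\frac12(2\kappa)^{-t}>1/(4\kappa N)\ge N^{-2}$, a contradiction.
\end{proof}

It remains to turn regression into self-representation. We include many copies of the target $b$ among the data. An algorithm could then select one copy and use it for all the others. To prevent this, each copy receives a tag that non-negative coefficients cannot cancel.

\begin{lemma}\label{lem:embed}
Let $B\in\mathbb Q^{p\times q}$ have entries at least $-1$, and let $b\in\mathbb Q^p$ have $\|b\|\le1$. Let $K,n$ be positive integers and put
\[
r=\lceil\log_2n\rceil,\qquad \Lambda=K+r,\qquad k=K+2r+1 .
\]
Assume $q+2r+1\le n/2$. For rational $\lambda\in(0,1]$, one can construct a non-negative matrix $A$ with $n$ columns, in time polynomial in $n$ and the input length, such that the following hold. Its first $q$ columns correspond to those of $B$.
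\begin{enumerate}
\item[(i)] Suppose $Bz=b$ for some $z\ge0$ with $\|z\|_0\le K$ and $\|z\|_1\le K$. Then $\OPT^+_k\le\lambda\|B\|_F$. If $\lambda=1$, then also $\OPT^c_k\le\|B\|_F$.
\item[(ii)] For every $S$ with $|S|\le n/4$, some $z\ge0$ supported on $S\cap[q]$ satisfies
\[
\|Bz-b\|\le4\Lambda\,\err^+(S)/\sqrt n .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e_{l,\beta}$, for $l\in[r]$ and $\beta\in\{0,1\}$, be the standard basis of $\R^{2r}$. Take the following $n$ points in $\R^p\times\R^{2r}$:
\begin{itemize}
\item the \emph{dictionary points} $(B_j,0)$, one for each column $B_j$ of $B$;
\item the origin and the $2r$ \emph{tag points} $(0,re_{l,\beta})$;
\item the \emph{targets} $\Lambda^{-1}\big(b,\ r\sum_le_{l,w_l}\big)$, for $n-q-2r-1\ge n/2$ distinct words $w\in\{0,1\}^r$.
\end{itemize}
Lift each point by the isometry $(v,v')\mapsto(v+\one,\,v',\,p)\in\R^{p+2r+1}$, which makes it non-negative. Then multiply the lifted dictionary points by $\lambda$. The resulting vectors are the columns of $A$. The factor $\lambda$ does not change any of the cones $\cone A_S$.

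\emph{(i)} Select the origin, the tag points, and the dictionary points in the support of $z$. First let $\lambda=1$. The target with word $w$ is a convex combination of selected points, with weight $z_j/\Lambda$ on dictionary point $j$, weight $1/\Lambda$ on each of its $r$ tag points, and the remaining weight on the origin. Dictionary point $j$ is at distance $\|B_j\|$ from the origin. The lifting is affine and isometric, so $\OPT^c_k\le\|B\|_F$.

For general $\lambda$, the targets remain in the cone, and the distance of dictionary column $j$ to the cone is at most $\lambda\|B_j\|$.

\emph{(ii)} At least $n/4$ targets lie outside $S$. One of them, with word $w$, is within $2\,\err^+(S)/\sqrt n$ of $\cone A_S$. Write the nearest point of the cone as a combination of the lifted, unscaled points of $S$, with coefficients $x\ge0$. Let $(R_1,R_2)$ be the target minus this combination, computed before lifting, and put $\delta=1-\one^\top x$. The residual after lifting is $R=(R_1+\delta\one,\,R_2,\,\delta p)$. Therefore
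\[
\|R_1\|+\|R_2\|\le\|R_1+\delta\one\|+\|R_2\|+|\delta|p\le2\|R\|\le4\,\err^+(S)/\sqrt n .
\]
Let $z$ be $\Lambda$ times the dictionary part of $x$, and let $\gamma$ be the total weight of $x$ on targets. Then $\Lambda R_1=(1-\gamma)b-Bz$.

Consider the $r$ coordinates $(l,1-w_l)$. Our target vanishes on them, and all points are non-negative on them. Every other target has sum at least $r/\Lambda$ over them. Hence $\sqrt r\,\|R_2\|\ge\gamma r/\Lambda$, and so $\gamma\le\Lambda\|R_2\|$. We conclude that
\[
\|Bz-b\|\le\Lambda\|R_1\|+\gamma\le\Lambda\big(\|R_1\|+\|R_2\|\big)\le4\Lambda\,\err^+(S)/\sqrt n .\qedhere
\]
\end{proof}

\subsection{Main Proofs}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose that an algorithm as in (a) or (b) exists. In case (b) put $\mu=1-\epsilon$, so that $\mu+\epsilon\le1$ in both cases. Fix the constants
\[
D=\lceil13/\epsilon\rceil,\qquad L=\lceil\mu D\rceil+2 .
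\]
We are given an $N$-vertex graph that has a dominating set of size $\kappa\ge2$. We will find one of size at most $G=4(2\kappa)^{L+2}$ in randomized polynomial time, contradicting Lemma \ref{lem:known}(i). If $N\le G$ we return all vertices. Graphs of bounded size can be solved directly, so we may assume that $N$ is large in terms of $D$.

Draw $h$ at random and build $(B,b)$ by Lemma \ref{lem:flow}. Apply Lemma \ref{lem:embed} with $K=N^3$ and $n=N^D$. Take $\lambda=1$ in case (a) and $\lambda=2^{-n}/n$ in case (b). The construction takes time polynomial in $N$. For large $N$ we have
\[
q\le N^{\mu D+5}\le n/N^8,\qquad \Lambda\le k\le2N^3\le n^\epsilon,\qquad n^\mu\le N^{L-2}\le n/4 .
\]
So Lemma \ref{lem:embed} applies, and $(A,k)$ is a valid input.

Run the algorithm. With probability at least $9/20$, the map $h$ is good and the algorithm succeeds. By Lemmas \ref{lem:flow}(ii) and \ref{lem:embed}(i), its output then satisfies
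\[
|S|\le n^\mu,\qquad\err^+(S)\le n^{1/2-\mu-\epsilon}\|B\|_F .
\]
In case (b) this holds because $2^n\lambda=1/n\le n^{-1/2}$. By Lemmas \ref{lem:embed}(ii) and \ref{lem:flow}(i), some $z\ge0$ supported on $S\cap[q]$ has
\[
\|Bz-b\|_1\le\sqrt p\cdot4\Lambda\,n^{-\mu-\epsilon}\cdot N^2\sqrt q\le8N^{L+7-(\mu+\epsilon)D}\le8N^{10-\epsilon D}\le N^{-2}.
\]
We can find such a $z$ by linear programming. It has $\|z\|_0\le N^{L-2}$, so Lemma \ref{lem:flow}(iii) yields a dominating set of size $G$. The output can be checked, so repetition raises the success probability to any constant below $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:np}]
Take an instance of Lemma \ref{lem:known}(ii) with $c'=3c$, and let $N$ bound the number of elements, the number of sets and $K$. Replace the instance by $N$ disjoint copies and multiply $K$ by $N$. This preserves both cases. There are now $p\le N^2$ elements and $q\le N^2$ sets, and $N\le K\le N^2$.

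Let $B$ be the incidence matrix and $b=\one/p$. Apply Lemma \ref{lem:embed} with $\lambda=1$ and $n=N^{\lceil7/\epsilon\rceil}$. For large $N$ its assumptions hold, $\Lambda\le k\le2K\le n^\epsilon$, and $ck\le n/4$.

Suppose that $K$ sets partition the ground set. Giving each of them weight $1/p$ solves $Bz=b$, so $\OPT^c_k\le\|B\|_F\le N^2$. An algorithm as in the theorem then returns a set $S$ that supports some $z\ge0$ with
\[
\|Bz-b\|\le4\Lambda n^{-\epsilon}N^2\le8N^{-3}<1/p .
\]
Every coordinate of $Bz$ is then positive. So $S\cap[q]$ is a cover, of size at most $ck\le2cK$. In the other case no cover of this size exists. Checking whether $S\cap[q]$ is such a cover therefore distinguishes the two cases.
\end{proof}

\subsection{Proof of Remark 3}\label{app:gap}
Apply Lemma \ref{lem:embed} with $B=I_{2m}$, $b=\one/(2m)$ and $K=\lambda=1$, so that $k=2r+2$. Represent the origin and the tag points by themselves, and each dictionary point by the origin. Represent each target as in the proof of part (i), with $z=b$. The resulting $X$ has $\sum_j\|X^{(j)}\|_\infty\le2r+1+1/\Lambda\le k$ and residual $\sqrt{2m}$. The columns of $AX$ lie in the span of the lifts of the origin, the tag points and $(b,0)$, so $AX$ has rank at most $k$. Hence $\max(\rho,\tau)\le2\sqrt{2m}$.

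On the other hand, every $z$ with $\|z\|_0\le m$ has $\|z-b\|\ge1/(2\sqrt m)$. By Lemma \ref{lem:embed}(ii), every set $S$ of at most $m$ exemplars satisfies
\[
\err^c(S)\ge\err^+(S)\ge\frac{\sqrt n}{8(r+1)\sqrt m}\ge\frac{\sqrt n}{23(r+1)\,m}\,\max(\rho,\tau).
\]
Since $r=\lceil\log_2n\rceil$, this is the claimed bound. \qed

\end{document}
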